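# Optimal List Recalibration of an Online Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Tian, and Yang [HTY26] showed that a randomized learner can turn arbitrary online forecasts into $\varepsilon$-calibrated ones with excess loss $\varepsilon^2$ in $\Theta(\varepsilon^{-3})$ rounds. No deterministic learner can do this. We ask how many deterministic learners must run side by side so that, on every sequence, one of them succeeds.

For Lipschitz proper losses, the minimax answer is $\Theta(\varepsilon^{-1/2})$. It is attained at the optimal horizon $O(\varepsilon^{-3})$, with nine tenths of the list succeeding. This is quadratically smaller than the obvious list for calibration alone. For $\mathcal K_2$-calibration the answer is instead $\Theta(\varepsilon^{-2/3})$. Both algorithms extend to calibeating and to multiple hint sequences. We also show that shortening the horizon by a constant factor can raise the required list size from $O(\varepsilon^{-1/2})$ to $\exp(\Omega(1/\varepsilon))$.

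## 1 Introduction

An online forecaster announces a probability $p_t\in[0,1]$ and then learns a label $y_t\in\{0,1\}$, for each $t\in[T]$. Calibration measures whether the announced probabilities match the frequencies that follow them.

**Definition 1 (Calibration error).** For each value $v$ occurring in $p_{[T]}$, let $n_v$ be the number of rounds with $p_t=v$, and let $\bar y_v$ be their average label. Define
$$\mathcal K_1:=\sum_v\frac{n_v}{T}|\bar y_v-v|,\qquad \mathcal K_2:=\Big(\sum_v\frac{n_v}{T}(\bar y_v-v)^2\Big)^{1/2}.$$

In *recalibration* [KE17, OKS24, HTY26], the learner also receives an existing forecast $q_t$, called the hint. It must become calibrated while nearly matching the loss of the hints. The algorithm of [HTY26] computes, deterministically, a distribution on two neighboring predictions, and then samples from it.

That last step cannot be removed. Against a deterministic forecaster, the labels $y_t=\mathbb I_{p_t\le 1/2}$ force $\mathcal K_1\ge\frac12$ [Oak85, Daw85]. However, this attack targets one forecaster at a time. We ask what it takes to defeat several forecasters who face the same labels.

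**Model 1 (Hinted list prediction).** A *list* of size $K$ consists of $K$ deterministic online algorithms, called its *members*. In round $t$, nature reveals $q_t\in[0,1]$ and each member $i$ announces $p^i_t\in[0,1]$. Nature sees all $K$ predictions and then chooses $y_t\in\{0,1\}$.

**Definition 2 (List recalibration).** A prediction sequence is *$(\alpha,\beta)$-recalibrated* under a loss $\ell$ if
$$\mathcal K_1\le\alpha\qquad\text{and}\qquad \frac1T\sum_{t\in[T]}\big(\ell(p_t,y_t)-\ell(q_t,y_t)\big)\le\beta .$$
A list *$(\alpha,\beta)$-recalibrates* at horizon $T$ if, for every $(q_{[T]},y_{[T]})$, some member is $(\alpha,\beta)$-recalibrated. The $\mathcal K_2$ versions replace $\mathcal K_1$ by $\mathcal K_2$.

The successful member may depend on the sequence and on $T$, but it is judged on all $T$ of its predictions.

Two observations suggest that the list size should be at least of order $1/\varepsilon$. First, even without the loss requirement, the obvious list is an $\varepsilon$-net of constant forecasters. Second, fix any distribution on $K$ members and attack the heaviest one. The expected calibration error is then at least $1/(2K)$, so any bound on the expected error needs $K\ge1/(2\varepsilon)$.

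### 1.1 Our results

Our main result shows that much shorter lists exist, and that they need no additional rounds.

**Theorem 1 (Informal, see Theorems 4 and 6).** *For every $O(1)$-Lipschitz proper loss, a list of size $O(\varepsilon^{-1/2})$ achieves $(\varepsilon,\varepsilon^2)$-recalibration at all horizons $T\ge C\varepsilon^{-3}$. Over this class of losses, the size is optimal up to a constant factor, however large $T$ is.*

At each such horizon, nine tenths of the members succeed. Thus $\frac12\log_2(1/\varepsilon)+O(1)$ random bits, drawn once, suffice to recalibrate any fixed sequence with probability $0.9$. In the worst case over losses, as many are needed even for positive probability.

The horizons for $\mathcal K_1$ and $\mathcal K_2$ in [HTY26] agree up to a logarithm. List size separates the two measures polynomially.

**Theorem 2 (Informal, see Theorems 5 and 6).** *Over $O(1)$-Lipschitz proper losses, the minimax list size for $(\varepsilon,\varepsilon^2)$-$\mathcal K_2$-recalibration is $\Theta(\varepsilon^{-2/3})$ at all horizons $T\ge C\varepsilon^{-3}\log(1/\varepsilon)$.*

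The $\Omega(\varepsilon^{-3})$ horizon bound of [HTY26] concerns expected errors, so it leaves room for a lucky member of a list. We show that such luck is exponentially rare. Write $\ell_{\mathsf{sq}}(p,y):=(p-y)^2$.

**Theorem 3 (Informal, see Theorem 7 and Proposition 1).** *For $T\le c\varepsilon^{-3}$, the smallest list achieving $(\varepsilon,\varepsilon^2)$-recalibration under $\ell_{\mathsf{sq}}$ has size $\exp(\widetilde\Theta(T^{1/3}))$.*

| Guarantee | Horizon | List size |
|---|---|---|
| Calibration only, by constant forecasters | any | $\lceil 1/(2\varepsilon)\rceil$ |
| Recalibration (Theorem 1) | $T\ge C\varepsilon^{-3}$ | $\Theta(\varepsilon^{-1/2})$ |
| $\mathcal K_2$-recalibration (Theorem 2) | $T\ge C\varepsilon^{-3}\log(1/\varepsilon)$ | $\Theta(\varepsilon^{-2/3})$ |
| Recalibration under $\ell_{\mathsf{sq}}$ (Theorem 3) | $T\le c\varepsilon^{-3}$ | $\exp(\widetilde\Theta(T^{1/3}))$ |

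The hard losses in Theorems 1 and 2 depend on $\varepsilon$. For $\ell_{\mathsf{sq}}$ itself, we place the long-horizon $\mathcal K_1$ list size between $\Omega(\varepsilon^{-1/3})$ and $O(\varepsilon^{-1/2})$, and leave its exponent open.

### 1.2 Technical overview

**Drift and slope.** We give each member a potential, namely the regularized value of the test it currently fails worst. Around a reference probability $x$, the first-order change in the total potential is a *drift* plus a *slope* times $y-x$. Sampling can cancel the slope exactly. Rounding every member to a neighbor of $x$ can leave a slope of order one, which nature exploits on every round. This gives average error $1/K$.

**Using failed members to cancel the slope.** A member that has been attacked near $x$ has a test that oscillates near $x$. It can therefore change the total slope by moving its prediction a short distance. We *exempt* a few such members from tests that oscillate by more than $4^{-h}$ on a window near $x$, for each $h=0,1,2,\dots$. Their moves then act like the digits of a number, and cancel the slope to high precision.

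Nature may erase the errors that make an exempt member useful. When it does, that member's constraint stops binding, so we can pass the exemption to someone else at no cost.

**The exponent.** With windows of width $1/M$, the moves create drift $O(1/M)$ per round in total. Sharing the small digits across wider windows lets us exempt only $O(M)$ members. Moves in a wide window are longer, so we arrange them in teams of three whose leading drifts sum to at most zero. With $K=\Theta(M)$, the average error is $O(1/(MK))=O(K^{-2})$. For $\mathcal K_2$ the drift is quadratic in the distance, giving $\mathcal K_2^2=O(K^{-3})$.

**Lower bounds.** Nature attacks each member at a separate location, with amplitude $\Theta(1/K)$, for a $1/K$ fraction of the rounds. The loss is flat around each location. Members therefore gain nothing from anticipating an attack, and they pay for returning to repair an old one.

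### 1.3 Related work

**Recalibration.** The closest work is [HTY26]. We reuse its loss inequality (Lemma 1), its mixed-action guarantee (Lemma 6), its quadratic tests, and its calibeating reductions, which build on [FH23, CHJL26]. The instance in Section 7.2 is the one it adapts from [CLNR26]. Our contribution there is the exponential bound on the success probability. We know of no earlier study of the optimal list size.

**Deterministic calibration.** A single deterministic forecaster suffices for continuous relaxations of calibration [KF04, VTS05, ACRS25]. Gupta and Ramdas [GR22] allow two nearby forecasts and score the one closer to the label. Their choice is made anew after each label, whereas ours is made once for the whole sequence. The high-dimensional algorithms of [Pen25, FGMS25] randomize over deterministic subforecasters and use horizons exponential in $1/\varepsilon$. Noarov and Roth [NR26] construct deterministic predictors from i.i.d. samples.

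**Other antecedents.** A list of size $K$ is an online algorithm with $\log_2K$ bits of advice [BKKKM09]. Choosing a forecast at a sign change goes back to [Fos99, VTS05]. Moving the label mean to protect earlier calibration errors is an idea of [QV21].

## 2 Preliminaries

**Notation.** Vectors are bold, and $c,C$ denote positive absolute constants. Our algorithms work internally on the extended net $\mathcal N:=\frac1N\mathbb Z\cap[-1,2]$. A member with internal prediction $p$ announces its projection $\hat p$ onto $[0,1]$.

For $x\in[0,1]$, let $v^-\le x\le v^+$ be adjacent net points in $[0,1]$. Let $(a_v(x))_{v\in\mathcal N}$ be the distribution on these two points with mean $x$. For $f:\mathcal N\to\mathbb R$, the interpolation $\bar f(x):=\sum_va_v(x)f(v)$ is continuous.

Every continuous $G:[0,1]\to\mathbb R$ has a point $x$ with
$$G(x)(y-x)\le0\quad\text{for both }y\in\{0,1\}.\tag{1}$$
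Take $x=0$ if $G(0)\le0$, take $x=1$ if $G(1)\ge0$, and take a zero of $G$ otherwise.

**Proper losses.** We extend losses affinely to $y\in[0,1]$. A loss is *proper* if $\ell(x,x)\le\ell(p,x)$ for all $p,x\in[0,1]$. Throughout, $\ell$ is proper and $L$-Lipschitz in $p$, where $L\ge1$ is rounded up to an integer. We set $\ell(p,y):=\ell(\hat p,y)$ for $p\in\mathbb R$. The function $\psi(p):=\ell(p,0)-\ell(p,1)$ is nondecreasing and $2L$-Lipschitz, its values differ by at most $2L$, and
$$\ell(p,y)=\ell(p,x)-\psi(p)(y-x).$$

**Lemma 1 (Corollary 3, [HTY26]).** *For $p\in\mathbb R$, $q,y\in[0,1]$, and $\Delta:=\psi(p)-\psi(q)$,*
$$\ell(p,y)-\ell(q,y)\le\Delta\,(p-y)-\frac{\Delta^2}{4L}.$$

The cited statement has $p\in[0,1]$ and $y\in\{0,1\}$. It extends because both sides are affine in $y$, and $\Delta\,(p-\hat p)\ge0$.

**Calibration tests.** The usual test representations remain upper bounds after projection.

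**Lemma 2.** *For $p_{[T]}\in\mathcal N^T$, the errors of $\hat p_{[T]}$ satisfy*
$$T\mathcal K_1\le\max_{\mathbf u\in[-1,1]^{\mathcal N}}\sum_tu_{p_t}(y_t-p_t),\qquad T\mathcal K_2^2\le\max_{\mathbf u\in[-1,1]^{\mathcal N}}\sum_t\big(2u_{p_t}(y_t-p_t)-u_{p_t}^2\big).$$

*Proof.* With $\hat p_t$ in place of $p_t$, equality is attained by $u_v=\operatorname{sign}(\bar y_v-v)$ and by $u_v=\bar y_v-v$, respectively, with zero on unused values. In both cases $u_0\ge0\ge u_1$. Extend by $u_v:=u_{\hat v}$. Replacing $\hat p_t$ by $p_t$ then decreases no term. ∎

## 3 Rounding with Exemptions

This section develops the rounding procedure shared by both algorithms.

### 3.1 Setup

**Tests.** A *test* is a vector $\mathbf z=(\mathbf u,\lambda)\in\mathcal Z:=[-1,1]^{\mathcal N}\times[0,1]$. Given a scale $\kappa>0$, its *slope* at $v\in\mathcal N$ and its *oscillation* on an interval $W$ are
$$s_{\mathbf z}(v):=u_v-\kappa\lambda\psi(v),\qquad \operatorname{osc}_W(\mathbf z):=\max_{v,v'\in W\cap\mathcal N}\big(s_{\mathbf z}(v)-s_{\mathbf z}(v')\big).$$
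The oscillation is a seminorm of $\mathbf z$. We assume $\kappa L\le N$, so that slopes at adjacent net points differ by at most $4$.

**Windows.** There are levels $h=0,\dots,H$, each with three parameters:

- a *tolerance* $c_h:=4^{-h}$;
- a *width* $d_h$, such that $1/d_h$ and $Nd_h$ are positive integers;
- a *capacity* $k_h$, such that in some ordering of the levels the $j$-th has capacity at least $36j$.

The *windows* of level $h$ are the intervals $[(j-2)d_h,(j+1)d_h]$ for $j\in[1/d_h]$. Windows of different levels count as distinct even if they coincide as intervals. Given $x\in[0,1]$, let $W_h$ be a level-$h$ window whose middle third contains $x$. Then
$$v^\pm\in[x-d_h,x+d_h]\subseteq W_h\subseteq[x-2d_h,x+2d_h].\tag{2}$$

**Exemptions.** A *configuration* assigns to each level-$h$ window $W$ a set $E_W\subseteq[K]$ of at most $k_h$ *exempt* members. Let $\mathcal Z_i$ consist of the tests with $\operatorname{osc}_W(\mathbf z)\le c_h$ for every $h$ and every level-$h$ window with $i\in E_W$. This set is compact and convex, and contains $\mathbf 0$.

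Each member has a continuous, strictly concave objective $F_i:\mathcal Z\to\mathbb R$ with $F_i(\mathbf 0)=0$. Define
$$\mathbf z_i:=\arg\max_{\mathbf z\in\mathcal Z_i}F_i(\mathbf z),\qquad s_i:=s_{\mathbf z_i},\qquad\Phi_i:=F_i(\mathbf z_i)\ge0,\qquad\Phi:=\sum_i\Phi_i .$$
A level-$h$ window $W$ is *full* if $|E_W|=k_h$ and $\operatorname{osc}_W(\mathbf z_i)=c_h$ for all $i\in E_W$. The configuration is *stable* if every level-$h$ window that is not full has $\operatorname{osc}_W(\mathbf z_i)\le2c_h$ for all $i\in[K]$.

### 3.2 Main framework

We first show that stability can be restored for free.

**Lemma 3.** *Every configuration can be changed into a stable one without increasing $\Phi$.*

*Proof.* Suppose a level-$h$ window $W$ is not full and $\operatorname{osc}_W(\mathbf z_j)>2c_h$. Then $j\notin E_W$.

If $|E_W|=k_h$, some $i\in E_W$ has $\operatorname{osc}_W(\mathbf z_i)<c_h$, and we remove it from $E_W$. The deleted constraint was slack, so $\mathbf z_i$ is still a local maximizer. By concavity it is still the global maximizer, and $\Phi$ is unchanged.

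Now add $j$ to $E_W$. This excludes its unique maximizer, so $\Phi$ strictly decreases. There are finitely many configurations, so repeating this step terminates. ∎

The next lemma is the classical greedy argument for subset sums.

**Lemma 4.** *Let $\delta\ge0$ and $a_j\le0\le b_j$ for $j\in[n]$. Suppose the gaps $\Delta_j:=b_j-a_j$ satisfy $\Delta_j\le\delta+\sum_{k<j}\Delta_k$. Then one can choose a number from each pair $\{a_j,b_j\}$ so that the sum lies in $[-\delta,0]$.*

*Proof.* Start by choosing every $a_j$, and let $D\in[0,\sum_j\Delta_j]$ be the negative of the current sum. For $j=n,\dots,1$, switch to $b_j$ if $D\ge\Delta_j$. By induction, after step $j$ we have $0\le D\le\delta+\sum_{k<j}\Delta_k$. ∎

**Lemma 5 (Slope cancellation).** *Fix a stable configuration and $x\in[0,1]$. There are disjoint teams of three members, at most $12$ per level, with the following properties.*

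1. *Every member $i$ of a level-$h$ team has $\operatorname{osc}_{W_h}(\mathbf z_i)=c_h$.*
2. *In each team, name any one member its* hedger*, and give the other two arbitrary* posts *in $W_h\cap\mathcal N$, where $h$ is the team's level. Then there are predictions $p^1,\dots,p^K$ and a set of* deployed *teams such that*
$$\Big|\sum_{i\in[K]}\big(s_i(p^i)-\bar s_i(x)\big)\Big|\le3c_H .$$
*In a deployed team, the hedger predicts in $W_h\cap\mathcal N$ and the other two predict their posts. All remaining members predict $v^-$ or $v^+$.*

*Proof.* Let $h_0\in\{0,\dots,H+1\}$ be minimal such that $W_h$ is full for all $h_0\le h\le H$. By the assumption on capacities, we can greedily take disjoint sets of $36$ members from these sets $E_{W_h}$. Split each into $12$ teams. Fullness gives the first property.

Consider four joint actions of a level-$h$ team. In the first two, all three members predict $v^-$, or all three predict $v^+$. In the other two, the team is deployed and its hedger minimizes or maximizes its slope on $W_h\cap\mathcal N$. The *value* of an action is the team's sum of $s_i(p^i)-\bar s_i(x)$.

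Zero is a convex combination of the first two values. The last two differ by exactly $c_h$, and any two of the four differ by at most $3c_h$. Hence the smallest and largest values bracket zero, with a gap in $[c_h,3c_h]$. Keep these two actions. For a member in no team, keep $v^-$ and $v^+$, whose values also bracket zero.

Apply Lemma 4 with $\delta=3c_H$, listing the teams from level $H$ down to $h_0$ and then the other members. We check its hypothesis.

- A level-$H$ team has gap at most $\delta$.
- A team of level $h<H$ has gap at most $3c_h=12c_{h+1}$. The $12$ teams of level $h+1$ cover this.
- Another member has gap at most $4$ if $h_0=0$, and at most $2c_{h_0-1}$ otherwise, by stability. If $h_0\le H$, this is at most $12c_{h_0}$, which the teams of level $h_0$ cover. If $h_0=H+1$, it is at most $\delta$. ∎

We use the freedom in choosing posts to control drift.

**Endpoint rule.** Given numbers $g_i$, let the hedger be the team member with the smallest $|g_i|$. Post each of the others at the right endpoint of $W_h$ if $g_i\ge0$, and at the left endpoint otherwise. A deployed team then satisfies
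$$\sum_{i\in\text{team}}g_i(x-p^i)\le0.\tag{3}$$
Indeed, by (2) the hedger contributes at most $2d_h|g_i|$, and each of the others at most $-d_h|g_i|$.

**Algorithm 1.** Start with no exemptions. In each round $t$:

1. Observe $q_t$, and make the configuration stable by Lemma 3.
2. Choose a reference point $x_t$. Form the teams of Lemma 5, and choose their hedgers and posts.
3. Obtain $p^1_t,\dots,p^K_t$ from Lemma 5. Member $i$ announces $\hat p^i_t$.
4. Observe $y_t$ and update every $F_i$.

Both applications end with the same observation. Suppose the total capacity is at most $K/20$, and $\Phi\le KB$. At most $K/20$ members are exempt anywhere, and by Markov's inequality at most $K/20$ have $\Phi_i>20B$. Therefore
$$\max_{\mathbf z\in\mathcal Z}F_i(\mathbf z)\le20B\quad\text{for at least }0.9K\text{ members }i.\tag{4}$$

## 4 List Recalibration

In this section we prove the upper bound in Theorem 1. For an integer $J\ge1$, set
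$$M=4^J,\qquad\eta=M^{-2},\qquad N=L/\eta,\qquad\kappa=1/\eta,\qquad K=2^{12}M,$$
$$H=J,\qquad d_h=2^h/M,\qquad k_h=36(h+1).$$
The total capacity is $\sum_hk_h/d_h\le144M\le K/20$.

### 4.1 The reference sequence

We take the reference points from a mixed-action recalibrator. The following is Lemma 6 of [HTY26] in our parameters, and the proof is a short version of its imbalanced update.

**Lemma 6.** *A deterministic online algorithm chooses $x_t\in[0,1]$ after seeing $q_t$ so that, for every $T$ and $\mathbf u\in[-1,1]^{\mathcal N}$,*
$$\sum_t\sum_va_v(x_t)u_v(y_t-v)\le2\eta T+\frac{3L}{\eta^2},\qquad\sum_t\big(\bar\ell(x_t,y_t)-\ell(q_t,y_t)\big)\le7\eta^2T .$$

*Proof.* Maintain $\mathbf u_t\in[-1,1]^{\mathcal N}$ and $w_t\in[0,1]$, both initially zero. Define
$$C_t:=\sum_va_v(x_t)u_{t,v}(y_t-v)-\frac1N\ \le\ \bar u_t(x_t)(y_t-x_t),$$
$$D_t:=\frac{\bar\ell(x_t,y_t)-\ell(q_t,y_t)}{L}-\frac2{N^2}\ \le\ \frac{\psi(q_t)-\bar\psi(x_t)}{L}(y_t-x_t).$$
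The second inequality uses $\bar\ell(x,x)\le\ell(x,x)+2L/N^2\le\ell(q_t,x)+2L/N^2$, from Lemma 1 and properness. By (1), we can choose $x_t$ so that $w_tC_t+(1-w_t)D_t\le0$ for both labels.

Update $w_t$ by projected gradient ascent, with gradient $C_t-D_t\in[-3,3]$ and step size $\rho=\eta^2/L$. The standard regret bound [Zin03] gives, for every $w\in[0,1]$,
$$\sum_t\big(wC_t+(1-w)D_t\big)\le\frac{w^2}{2\rho}+\frac{9\rho T}2 .$$
Taking $w=0$ proves the loss bound.

Update $\mathbf u_t$ by projected gradient ascent on $C_t$ with step size $\eta$. The gradients have norm at most $1$, so the regret is at most $|\mathcal N|/(2\eta)+\eta T/2\le2L/\eta^2+\eta T/2$. Adding $T/N$ and the bound for $w=1$ proves the first claim, since $\eta\le1/16$. ∎

### 4.2 Main result

**Theorem 4.** *Let $\ell$ be an $L$-Lipschitz proper loss and $\varepsilon\in(0,\frac12)$. There is a list of size $O(\varepsilon^{-1/2})$ such that, for every $T\ge CL^2\varepsilon^{-3}$ and every $(q_{[T]},y_{[T]})$, at least nine tenths of the members are $(\varepsilon,\varepsilon^2)$-recalibrated. All predictions lie in a fixed set of size $O(L/\varepsilon)$.*

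*Proof.* Run Algorithm 1 with the reference points of Lemma 6. Define
$$f_{\mathbf z}(p,y):=u_p(y-p)+\frac\lambda\eta\ell(p,y),\qquad\|\mathbf z\|^2:=\frac{\|\mathbf u\|_2^2}\eta+\frac{L^2\lambda^2}{\eta^2},$$
$$F_i(\mathbf z):=\sum_{\text{past }t}\big(f_{\mathbf z}(p^i_t,y_t)-\bar f_{\mathbf z}(x_t,y_t)\big)-\tfrac12\|\mathbf z\|^2 .$$
Fix a round and drop its index. Write the new term of $F_i$ as $\langle\boldsymbol\gamma_i,\mathbf z\rangle$. Strong concavity gives $F_i(\mathbf z)\le\Phi_i-\frac12\|\mathbf z-\mathbf z_i\|^2$ on $\mathcal Z_i$. Hence the update increases $\Phi_i$ by at most
$$\langle\boldsymbol\gamma_i,\mathbf z_i\rangle+\tfrac12\|\boldsymbol\gamma_i\|_*^2,$$
where $\|\cdot\|_*$ is the dual norm. We bound the two terms in turn.

*First-order terms.* Write $\mathbf z_i=(\mathbf u_i,\lambda_i)$. The coefficient of $y$ in $f_{\mathbf z_i}(p,y)$ is $s_i(p)$, so
$$\langle\boldsymbol\gamma_i,\mathbf z_i\rangle=r_i(p^i)+\big(s_i(p^i)-\bar s_i(x)\big)(y-x),\qquad r_i(p):=f_{\mathbf z_i}(p,x)-\bar f_{\mathbf z_i}(x,x).$$
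By Lemma 5, the slope terms sum to at most $3c_H=3/M$.

Properness gives $\bar f_{\mathbf z_i}(x,x)\ge-\frac1N+\frac{\lambda_i}\eta\ell(x,x)$. Applying Lemma 1 with $q=y=x$,
$$r_i(p)\le\frac1N+(x-p)\Big(u_{i,p}-\frac{\lambda_i}\eta\big(\psi(p)-\psi(x)\big)\Big).\tag{5}$$
For $p=v^\pm$, this is at most $\frac2N+\frac{2L}{\eta N^2}\le4\eta$.

For the teams, use the endpoint rule with $g_i:=\bar s_i(x)+\frac{\lambda_i}\eta\psi(x)$. The large bracket in (5) equals $g_i+s_i(p)-\bar s_i(x)$. For a level-$h$ team member and $p\in W_h\cap\mathcal N$, we have $|s_i(p)-\bar s_i(x)|\le c_h$ and $|x-p|\le2d_h$. By (3), a deployed team therefore has total drift at most $3\eta+6c_hd_h$. Since $\sum_hc_hd_h\le2/M$,
$$\sum_i\langle\boldsymbol\gamma_i,\mathbf z_i\rangle\le4K\eta+12\cdot6\cdot\frac2M+\frac3M=4K\eta+\frac{147}M .$$

*Second-order terms.* The $\mathbf u$-part of $\boldsymbol\gamma_i$ has Euclidean norm at most $3$. Its $\lambda$-part has magnitude at most $\frac L\eta\max_\pm|p^i-v^\pm|$. Thus
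$$\|\boldsymbol\gamma_i\|_*^2\le9\eta+\max_\pm|p^i-v^\pm|^2.$$
The maximum is at most $9d_h^2$ for each of the at most $36$ deployed members of level $h$, and at most $\eta^2$ for undeployed members. Since $\sum_hd_h^2\le4/(3M)$,
$$\tfrac12\sum_i\|\boldsymbol\gamma_i\|_*^2\le5K\eta+\frac{216}M .$$

*Conclusion.* Initially $\Phi=0$. Stabilization never increases $\Phi$, and each update adds at most $9K\eta+363/M\le10K\eta$.

Let $T\ge L^2/\eta^3$. Then $\frac12\|\mathbf z\|^2\le3L^2/\eta^2\le3\eta T$ on $\mathcal Z$. By (4), at least $0.9K$ members satisfy
$$\sum_t\big(f_{\mathbf z}(p^i_t,y_t)-\bar f_{\mathbf z}(x_t,y_t)\big)\le203\eta T\quad\text{for all }\mathbf z\in\mathcal Z .$$
Taking $\lambda=0$ and applying Lemmas 2 and 6 gives $\mathcal K_1\le208\eta$. Taking $(\mathbf u,\lambda)=(\mathbf 0,1)$ and applying Lemma 6 gives average excess loss at most $210\eta^2$. Finally, choose the least $J$ with $M^2\ge210/\varepsilon$. ∎

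**Remark 1 (Running time).** Here $\operatorname{osc}_W(\mathbf z)\le3\|\mathbf z\|$. Each step of Lemma 3 therefore moves $\mathbf z_j$ by at least $c_H/3$, and lowers $\Phi$ by at least $c_H^2/18$. Since $\Phi\ge0$, the algorithm solves an amortized $\operatorname{poly}(1/\varepsilon)$ convex quadratic programs per round, each of size $\operatorname{poly}(L/\varepsilon)$.

## 5 Calibeating and Multiple Sequences

Suppose nature supplies $m$ hint sequences $q^1,\dots,q^m$, each taking at most $s$ values. The *refinement score* $\mathcal R_\ell(q^j)$ is the average loss obtained by replacing each value of $q^j$ with its average label in hindsight.

**Corollary 1.** *Let $\ell$ be an $L$-Lipschitz proper loss and $\varepsilon\in(0,\frac12)$. There is a list of size $O(\varepsilon^{-1/2})$ in which nine tenths of the members have $\mathcal K_1\le\varepsilon$ and average loss at most $\min_j\mathcal R_\ell(q^j)+\varepsilon^2$, whenever*
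$$T\ge C\Big(\frac{L^2}{\varepsilon^3}+\frac{Ls\log(Ls/\varepsilon)+L\log m}{\varepsilon^2}\Big).$$

*Proof.* By Proposition 1 of [HTY26], predicting the past average label for the current value of $q^j$ has average loss at most $\mathcal R_\ell(q^j)+Ls(1+\log T)/T$. By Proposition 2 there, any $m$ online forecasts can be merged into one whose average loss is within $O(L\log m/T)$ of the best. Both steps are deterministic. Apply Theorem 4, with accuracy $\varepsilon/2$, to the merged forecast. ∎

## 6 $\mathcal K_2$ List Recalibration

We now run Algorithm 1 with quadratic tests. Their negative square term gives a second way to offset a hedger's drift.

**Theorem 5.** *Let $\ell$ be an $L$-Lipschitz proper loss and $\varepsilon\in(0,\frac12)$. There is a list of size $O(L^{1/3}\varepsilon^{-2/3})$ such that, for every $T\ge CL^{3/2}\varepsilon^{-3}\log(L/\varepsilon)$ and every $(q_{[T]},y_{[T]})$, at least nine tenths of the members are $(\varepsilon,\varepsilon^2)$-$\mathcal K_2$-recalibrated.*

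*Proof.* For an integer $J\ge1$, set
$$M=4^J,\qquad N=16M^{3/2},\qquad\kappa=\tfrac1{2L},\qquad K=2^{18}M,$$
$$H=2J,\qquad d_h=\frac{2^{|h-J|}}{16M},\qquad k_h=72(|h-J|+1).$$
Ordering the levels by $|h-J|$ verifies the assumption on capacities. The total capacity is at most $9216M\le K/20$. Define
$$U_{\mathbf z}(p,q):=u_p+\lambda\frac{\psi(q)-\psi(p)}{2L}=\langle\boldsymbol\phi(p,q),\mathbf z\rangle,$$
$$F_i(\mathbf z):=\sum_{\text{past }t}\Big(2U_{\mathbf z}(p^i_t,q_t)(y_t-p^i_t)-U_{\mathbf z}(p^i_t,q_t)^2\Big)-\|\mathbf z\|_2^2 .$$
We have $\|\boldsymbol\phi\|_2^2\le2$ and $|U_{\mathbf z}|\le2$.

Fix a round, and write $U_i(p):=U_{\mathbf z_i}(p,q)$. This differs from $s_i(p)$ by a constant. Choose $x$ by applying (1) to $G=\sum_i\bar U_i$.

*First-order terms.* By (1) and Lemma 5,
$$\sum_i\big(2U_i(p^i)(y-p^i)-U_i(p^i)^2\big)\le\frac6{M^2}+\sum_ir_i(p^i),$$
where
$$r_i(p):=2U_i(p)(x-p)-U_i(p)^2\le(x-p)^2 .$$
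Undeployed members contribute at most $N^{-2}$ each. We choose posts differently in the two ranges of levels.

If $h\le J$, then $c_h\ge16d_h$. Every team member thus has a point of $W_h\cap\mathcal N$ where $|U_i|\ge c_h/2\ge8d_h$. Choose any hedger, and post the other two at such points. At a post, $r_i\le|U_i|(4d_h-|U_i|)\le-32d_h^2$. The hedger has $r_i\le4d_h^2$, so a deployed team has negative total drift.

If $h>J$, use the endpoint rule with $g_i:=\bar U_i(x)$. On $W_h\cap\mathcal N$ we have $r_i(p)\le2g_i(x-p)+4c_hd_h$. By (3), a deployed team has drift at most $12c_hd_h$. All such teams contribute at most $144\sum_{h>J}c_hd_h\le9/M^2$.

The first-order terms therefore total at most $K/N^2+15/M^2\le K/M^3$.

*Second-order terms.* We use the log-determinant argument from online regression [AW01]. Fix a member. Let $A$ be the identity plus the sum of its past matrices $\boldsymbol\phi\boldsymbol\phi^\top$, and let $A'$ include the current round. Optimality gives $F_i(\mathbf z)\le\Phi_i-(\mathbf z-\mathbf z_i)^\top A(\mathbf z-\mathbf z_i)$ on $\mathcal Z_i$. Completing the square, the increase in $\Phi_i$ exceeds its first-order term by at most
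$$\big(y-p^i-U_i(p^i)\big)^2\,\boldsymbol\phi^\top(A')^{-1}\boldsymbol\phi\le16\Big(1-\frac{\det A}{\det A'}\Big)\le16\log\frac{\det A'}{\det A}.$$
The dimension is at most $4N$, so these terms sum over time to at most $64N\log(1+2T)$.

*Conclusion.* By (4) and $\|\mathbf z\|_2^2\le4N$, at least $0.9K$ members satisfy, for all $\mathbf z\in\mathcal Z$,
$$\frac1T\sum_t\Big(2U_{\mathbf z}(p^i_t,q_t)(y_t-p^i_t)-U_{\mathbf z}(p^i_t,q_t)^2\Big)\le B:=\frac{20}{M^3}+\frac{1284N\log(1+2T)}T .$$
Taking $\lambda=0$ and applying Lemma 2 gives $\mathcal K_2^2\le B$. Taking $(\mathbf u,\lambda)=(\mathbf 0,1)$ and applying Lemma 1 gives average excess loss at most $LB$. Choose the least $J$ with $M^3\ge40L/\varepsilon^2$. Then $N=O(\sqrt L/\varepsilon)$, and the stated horizon gives $LB\le\varepsilon^2$. ∎

The proof of Corollary 1 applies with Theorem 5 in place of Theorem 4, and yields its $\mathcal K_2$ counterpart.

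## 7 Lower Bounds

Both instances draw $y_t\sim\mathsf{Bern}(\mu_t)$, where $\mu_t$ is determined by earlier labels. The hints are fixed in advance, so every $p^i_t$ is also determined by earlier labels. Let $\zeta_t:=y_t-\mu_t$. For any multipliers $\nu_t$ determined by earlier labels, and any $\Lambda>0$,
$$\Pr\Big[\sum_t\nu_t\zeta_t\ge\frac18\sum_t\nu_t^2+\Lambda\Big]\le e^{-\Lambda}.\tag{6}$$
This holds because $\exp\sum_t(\nu_t\zeta_t-\nu_t^2/8)$ is a supermartingale, by Hoeffding's lemma.

### 7.1 Lower bounding the list size

**Construction 1.** Consider a list of size $M$, padding a shorter list with copies if necessary. Let $\theta_j:=\frac{2j-1}{2M}$ for $j\in[M]$, let $b:=\frac1{8M}$, and fix an amplitude $a\in(0,b]$. Split the rounds into $M$ phases, each of length at least $T/(2M)$. In phase $j$, set
$$q_t=\theta_j,\qquad\mu_t=\begin{cases}\theta_j+a&\text{if }p^j_t\le\theta_j,\\ \theta_j-a&\text{otherwise.}\end{cases}$$

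Call a round *stray* for member $i$ if $|p^i_t-q_t|>2b$. Let $R_i$ be the sum of $|p^i_t-\mu_t|$ over its stray rounds, and note that each summand is at least $b$. Put $\Lambda:=\log(4M)$.

**Lemma 7.** *Let $T\ge16M\Lambda/a^2$, and fix a member $i$. With probability at least $1-\frac1{4M}$,*
$$R_i\le\frac{aT}{16M}\quad\Longrightarrow\quad\mathcal K_1\ge\frac a{5M}\ \text{ and }\ \mathcal K_2^2\ge\frac{a^2}{10M}.$$

*Proof.* Let $\tau$ be the length of phase $i$. The assumptions give $R_i\le a\tau/8$ and $\Lambda/a\le a\tau/8$. In particular, there are at most $\tau/8$ stray rounds.

Let $u$ equal $1$ on $[\theta_i-2b,\theta_i]$, $-1$ on $(\theta_i,\theta_i+2b]$, and $0$ elsewhere. In a non-stray round of phase $i$, we have $u(p^i_t)(\mu_t-p^i_t)\ge a$. In a non-stray round of another phase, $u(p^i_t)=0$. So the number $n$ of rounds with $u(p^i_t)\ne0$ is at most $9\tau/8$.

Outside the event (6) for $\nu_t=-a\,u(p^i_t)$,
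$$S:=\sum_tu(p^i_t)(y_t-p^i_t)\ge\frac78a\tau-R_i-\frac{an}8-\frac\Lambda a\ge0.48\,a\tau .$$
We have $T\mathcal K_1\ge S$, and $T\mathcal K_2^2\ge S^2/n$ by Cauchy–Schwarz. Now use $\tau\ge T/(2M)$. ∎

It remains to show that a member with small excess loss cannot stray much.

**Theorem 6.** *Let $\varepsilon$ be sufficiently small and $T\ge C\varepsilon^{-2}\log(1/\varepsilon)$.*

1. *For some $1$-Lipschitz proper loss, $(\varepsilon,\varepsilon^2)$-recalibration requires list size $\Omega(\varepsilon^{-1/2})$.*
2. *For some $1$-Lipschitz proper loss, $(\varepsilon,\varepsilon^2)$-$\mathcal K_2$-recalibration requires list size $\Omega(\varepsilon^{-2/3})$.*
3. *Under $\ell_{\mathsf{sq}}$, $(\varepsilon,\varepsilon^2)$-recalibration requires list size $\Omega(\varepsilon^{-1/3})$.*

*Proof.* For each member we use Lemma 7 and one further application of (6). With probability at least $\frac12$, none of these $2M$ exceptional events occurs. Fix such a label sequence, and a member $i$ with average excess loss at most $\varepsilon^2$. Write $p_t:=p^i_t$. We show that this member is miscalibrated.

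*Parts 1 and 2.* Take $a=b$. Let $w(z)=0$ if $z$ is within $b$ of some $\theta_j$, and $w(z)=1$ otherwise. For $y\in\{0,1\}$, define
$$\ell(p,y):=\int_y^p(z-y)w(z)\,dz .$$
Then $\ell(p,y)-\ell(q,y)=\int_q^p(z-y)w(z)\,dz$ for all $y\in[0,1]$, so $\ell$ is proper and $1$-Lipschitz.

Let $\Delta_t:=\int_{q_t}^{p_t}w$. If $z>q_t$ and $w(z)=1$, then $z-\mu_t\ge z-q_t-b\ge\int_{q_t}^zw$. The symmetric inequality holds below $q_t$. Integrating,
$$\ell(p_t,y_t)-\ell(q_t,y_t)\ge\tfrac12\Delta_t^2-\Delta_t\zeta_t .$$
Applying (6) with $\nu_t=2\Delta_t$ gives $\sum_t\Delta_t^2\le4\varepsilon^2T+2\Lambda$.

Moving away from $q_t$, the function $w$ vanishes for length $b$. It then alternates between $1$ for length $6b$ and $0$ for length $2b$. In a stray round, therefore, $|\Delta_t|\ge|p_t-q_t|/2\ge b$, and so $|p_t-\mu_t|\le3|\Delta_t|\le3\Delta_t^2/b$. It follows that
$$R_i\le\frac{12\varepsilon^2T+6\Lambda}b\le\frac{bT}{16M},$$
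provided that $M\le c\varepsilon^{-2/3}$ and $T\ge CM^3\Lambda$. Lemma 7 now gives
$$\mathcal K_1\ge\frac1{40M^2},\qquad\mathcal K_2^2\ge\frac1{640M^3}.$$
Choose $M=\lfloor c\varepsilon^{-1/2}\rfloor$ for the first part and $M=\lfloor c\varepsilon^{-2/3}\rfloor$ for the second. The assumed horizon suffices in both cases.

*Part 3.* Take $M=\lfloor c\varepsilon^{-1/3}\rfloor$ and $a=1/(768M^2)$. Then $\varepsilon<a/(5M)$ and $T\ge16M\Lambda/a^2$. The excess squared loss in round $t$ is
$$(p_t-\mu_t)^2-a^2-2(p_t-q_t)\zeta_t .$$
Apply (6) with $\nu_t=p_t-q_t$, and use $\nu_t^2\le2(p_t-\mu_t)^2+2a^2$. This yields
$$\sum_t(p_t-\mu_t)^2\le2\varepsilon^2T+3a^2T+4\Lambda\le6a^2T .$$
Hence $R_i\le6a^2T/b=aT/(16M)$, and Lemma 7 gives $\mathcal K_1>\varepsilon$. ∎

### 7.2 Short horizons

**Theorem 7.** *Let $\gamma:=400^{-2}$ and $m:=\lfloor T^{1/3}\rfloor$. If $T\le(\gamma/2)^{3/2}\varepsilon^{-3}$, every list that $(\varepsilon,\varepsilon^2)$-recalibrates under $\ell_{\mathsf{sq}}$ at horizon $T$ has size at least $e^{\gamma m}/3$.*

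*Proof.* The hypothesis gives $\varepsilon^2T\le\gamma m$. Let the hints cycle through $v_j:=\frac14+\frac j{2m}$ for $j\in[m]$, and set $\mu_t=q_t$. By a union bound, it suffices to show that any one member succeeds with probability at most $3e^{-\gamma m}$. Fix a member, and let $Q:=\sum_t(p_t-q_t)^2$.

*Small excess loss keeps $Q$ small.* The total excess loss is $Q-2\sum_t(p_t-q_t)\zeta_t$. Apply (6) with $\nu_t=2(p_t-q_t)$. Except with probability $e^{-\gamma m}$, average excess loss at most $\varepsilon^2$ implies $Q\le4\gamma m$.

*The hints have large empirical error.* Let $Z_j:=\sum_{t:q_t=v_j}\zeta_t$. Its variance satisfies $\sigma_j^2\ge\max\{\frac3{16},\frac{3T}{32m}\}$, and $\mathbb E Z_j^4\le3\sigma_j^4+\sigma_j^2\le9\sigma_j^4$. By Hölder's inequality,
$$\mathbb E|Z_j|\ge\frac{\sigma_j^3}{(\mathbb EZ_j^4)^{1/2}}\ge\frac1{10}\sqrt{T/m}.$$
The labels are independent, and changing one changes $\sum_j|Z_j|$ by at most $1$. By McDiarmid's inequality, $\sum_j|Z_j|\ge\sqrt{Tm}/20$ except with probability $e^{-m/200}$.

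*The member inherits this error.* For $\boldsymbol\xi\in\{\pm1\}^m$, let $g_{\boldsymbol\xi}$ interpolate linearly between the values $g_{\boldsymbol\xi}(v_j)=\xi_j$, and be constant outside $[v_1,v_m]$. It is $4m$-Lipschitz and bounded by $1$ in magnitude.

Apply (6) for each $\boldsymbol\xi$, with $\Lambda=2m$ and $\nu_t=(g_{\boldsymbol\xi}(q_t)-g_{\boldsymbol\xi}(p_t))/(2m\sqrt\gamma)$. Except with probability $2^me^{-2m}\le e^{-m}$, the bound $Q\le4\gamma m$ implies, for every $\boldsymbol\xi$,
$$\sum_t\big(g_{\boldsymbol\xi}(q_t)-g_{\boldsymbol\xi}(p_t)\big)\zeta_t\le\frac{mQ}{\sqrt\gamma}+4\sqrt\gamma\,m^2\le8\sqrt{\gamma Tm}.$$

Suppose none of the three exceptional events occurs, and the average excess loss is at most $\varepsilon^2$. Choose $\xi_j$ with $\xi_jZ_j=|Z_j|$. Then
$$T\mathcal K_1\ge\sum_tg_{\boldsymbol\xi}(p_t)(y_t-p_t)\ge\sum_j|Z_j|-8\sqrt{\gamma Tm}-\sqrt{TQ}\ge\frac{\sqrt{Tm}}{40}.$$
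Since $\varepsilon T\le\sqrt{\gamma Tm}=\sqrt{Tm}/400$, the member fails. ∎

The exponent $T^{1/3}$ is tight up to a logarithm, even for exact recalibration.

**Proposition 1.** *For every $T\ge2$, a list of size $\exp(O(T^{1/3}\log T))$ achieves $(0,0)$-recalibration under $\ell_{\mathsf{sq}}$ at horizon $T$.*

*Proof.* We may assume $T$ is large, since otherwise we can list all label sequences. Apply Theorem 4 with accuracy $\Theta(T^{-1/3})$. Some member uses $O(T^{1/3})$ values and has total excess loss at most an integer $B=O(T^{1/3})$.

If this member has loss at least $\frac14$ in $4B$ or more rounds, replace its predictions in $4B$ of those rounds by the labels. Otherwise, replace its predictions in all such rounds by the labels, and round the rest to $\{0,1\}$. This recovers every label. In either case the excess loss becomes nonpositive.

Now replace each predicted value by its average label. This gives $\mathcal K_1=0$ without increasing the loss. The member and all these changes can be described in $O(T^{1/3}\log T)$ bits, and each description defines a deterministic online algorithm. Take the list of all descriptions. ∎

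## AI Disclosure

This paper, including its proofs, was written by an AI system.
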